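# Sharp Thresholds for Memorization in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Adversarial Network (GAN) trained to equilibrium on $m$ fixed latent vectors outputs one of its $n$ training points on each of them. What does it output on new latent vectors? We answer this question for ReLU generators of unbounded width, trained by functional gradient steps against an unrestricted Wasserstein discriminator. Let the data have dimension $d$ and the latent space dimension $K\ge d+2$. There is a threshold for $m$, sharp up to logarithmic factors. It equals $n^{K/d}$ in the kernel regime and $n^{(1+3/d)/(1+3/K)}$ for two-layer networks that learn features. Above it, almost every output is a near-copy of a training point. Below it, outputs land near training points as often as fresh real samples do. In the kernel regime the generator then converges to the true distribution in total variation, despite having zero training loss. This protection comes from the training dynamics: the equilibrium of least norm already memorizes when $m$ exceeds $n$ by a logarithmic power.

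## 1 Introduction

Against a powerful discriminator, the GAN objective is minimized by a generator that replays its training set. Trained GANs nevertheless produce new samples. Nagarajan, Raffel and Goodfellow [20] proposed that this happens because memorization must itself be learned, from the finitely many latent vectors seen in training. They showed that uniform convergence cannot certify memorization of $n$ points with fewer than $\Omega(n)$ latent vectors, and suggested that some architectures may need $\Omega(Kn)$. In their experiment, seven points took about 50,000 latent vectors. They closed by asking whether fixing the latent vectors prevents memorization.

A failure of uniform convergence does not tell us what the trained generator does. In this work we determine that behavior for a concrete training rule, and prove the following:

1. Memorization has a sharp threshold at a *superlinear* number of latent vectors. We find the exponent both in the kernel regime and under feature learning.
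2. Below the threshold, training can run forever without excess copying. In the kernel regime, a generated sample becomes indistinguishable from a fresh real one, even to a test that knows the training set.
3. In the same range, the same game has another equilibrium, the one of least norm, that memorizes. Generalization therefore depends on which equilibrium training selects.

**Related Work.** Statistical guarantees for GANs usually restrict the generator or discriminator [1, 23], or stop training early [25]. Vardanyan et al. [24] keep the generator away from the empirical distribution by requiring a smooth left inverse. We use none of these devices. Luzi et al. [17] observe that all generators with zero loss on the *whole* latent distribution have the same test error, and they study fixed latent codes, mainly for linear generators. Yazici et al. [26] study fixed latent codes empirically.

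For diffusion models, George et al. [13] show in a random-features model that memorization grows with the number of noise samples per datapoint. Bonnaire et al. [5] find a memorization time linear in $n$, and Farghly et al. [10] give negative results on benign overfitting. We know of no earlier result that identifies the number of latent vectors at which a neural generator memorizes, or that proves consistency in total variation for a GAN at zero loss against an unrestricted discriminator.

Our training rule is the functional update of [14, 16], and Leygonie et al. [16] showed that it follows a Wasserstein geodesic. Comparing a generator's copy rate with that of fresh data follows [19]. Other borrowed tools are credited where they are used.

### 1.1 Preliminaries

Fix $d\ge2$ and $K\ge d+2$. As in [20], we use coordinates in which the data fill a cube. The data distribution $P$ has a density $p$ on $[0,1]^d$. We assume that reflecting $p$ across the faces gives a positive $C^\infty$ function on $\mathbb R^d$. This includes the uniform distribution used in [20].

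The latent distribution $\mu$ is uniform on $[0,1]^K$. We write $z=(x,w)$ with $x\in[0,1]^d$, and $\pi(z)=x$. The sets $S_{\rm data}=\{y_1,\dots,y_n\}$ and $S_{\rm latent}=\{z_1,\dots,z_m\}$ are independent i.i.d. samples from $P$ and $\mu$, and $n$ divides $m$. Their empirical distributions are $P_n$ and $\mu_m$. A map $\sigma:[m]\to[n]$ is *balanced* if it takes each value $m/n$ times.

We consider the quadratic-cost Wasserstein GAN
$$\min_G\max_D\ \frac1m\sum_jD(G(z_j))+\frac1n\sum_iD^c(y_i),\qquad D^c(y)=\inf_{y'}\Big\{\tfrac12|y-y'|^2-D(y')\Big\},\tag{1}$$
where $D$ ranges over all functions. The inner maximum equals $\frac12W_2^2(G_\#\mu_m,P_n)$. We call $G$ an *equilibrium* if $G_\#\mu_m=P_n$.

**Generators.** We describe the architecture by a norm $\|\cdot\|$ on maps $[0,1]^K\to\mathbb R^d$.

- In the *kernel regime*, it is any Hilbert norm equivalent to the Sobolev norm $H^{(K+1)/2}$. This is the space of the neural tangent kernel of a ReLU network with biases [3, 7].
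- In the *feature-learning regime*, $\|G\|$ is the least total mass of an $\mathbb R^d$-valued measure $\nu$ on the unit sphere of $\mathbb R^{K+1}$ such that $G(z)=\int(\langle v,z\rangle+v_0)_+\,d\nu(v,v_0)$. This is the weight-decay cost of a two-layer ReLU network of unbounded width.

**Measuring memorization.** Neighboring training points are about $\delta=n^{-1/d}$ apart. For $\alpha\in(0,1]$, define the *copy rate*
$$M_\alpha(G)=\Pr_{z\sim\mu}\big[\operatorname{dist}(G(z),S_{\rm data})\le\alpha\delta\big].$$
A fresh sample from $P$ also lands this close by chance, with limiting probability
$$\kappa(\alpha)=\int\big(1-e^{-v_d\alpha^dp(y)}\big)p(y)\,dy=O(\alpha^d),$$
where $v_d$ is the volume of the unit ball. An ideal generator has copy rate near $\kappa(\alpha)$, and a memorizing one has copy rate near $1$.

Constants $c,C>0$ may depend on $d,K,p$ and the norm, but not on $n,m,\alpha$. The symbols $\lesssim$ and $\asymp$ hide such constants, and $\tilde O$ also hides a power of $\log m$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $m$.

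## 2 GAN-memorization requires superlinearly many latent vectors

**The training rule.** Start from $G_0=\pi$ and fix a step size $\eta\in(0,1)$. At step $t$, take an optimal discriminator $D_t$ in (1) that is differentiable at the current outputs. Let $G_{t+1}$ minimize $\|G-G_0\|$ subject to
$$G(z_j)=G_t(z_j)-\eta\nabla D_t(G_t(z_j)),\qquad j=1,\dots,m.\tag{2}$$
The usual generator update takes one gradient step on the squared distance to these targets. Rule (2) fits them completely. In the kernel regime, this is what gradient descent on that squared distance converges to.

Let $\sigma$ be the balanced map minimizing $\sum_j|x_j-y_{\sigma(j)}|^2$, and put $\ell_j=y_{\sigma(j)}$. Lemma A.1 shows that the loss decays geometrically and that every limit point $G^\star$ of training satisfies
$$G^\star(z_j)=\ell_j\ \text{ for all }j,\qquad \|G^\star\|\le C\big(1+\min\{\|G\|:G(z_j)=\ell_j\text{ for all }j\}\big).\tag{3}$$
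The theorems of this section hold simultaneously for all generators satisfying (3). Thus it is enough to minimize the norm up to a constant factor.

Define the threshold
$$m_\star=\begin{cases}n^{K/d}&\text{in the kernel regime,}\\ n^{(1+3/d)/(1+3/K)}&\text{in the feature-learning regime.}\end{cases}$$
Our first result says that the generator is always realistic, and that below the threshold it copies only by chance.

**Theorem 2.1.** *In both regimes, with high probability, $W_1(G^\star_\#\mu,P)=\tilde O(n^{-1/d})$. If $m\le m_\star$, then also*
$$|M_\alpha(G^\star)-\kappa(\alpha)|=\tilde O\big((m/m_\star)^c\big).$$

Above the threshold, the generator memorizes.

**Theorem 2.2.** *In both regimes, if $m\ge m_\star$, then with high probability*
$$M_\alpha(G^\star)\ge1-\tilde O\big(\alpha^{-2}(m_\star/m)^{1/(K+2)}\big).$$

For fixed $\alpha$, the copy rate therefore passes from chance level to one between $m_\star/\log^Cn$ and $m_\star\log^Cn$. The threshold is superlinear in both regimes, but feature learning lowers it greatly. For $K=128$ and $d=16$, the two exponents are $8$ and about $1.16$.

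The idea behind the exponents is as follows. The labels have the form $\ell_j=T(x_j)+\xi_j$, where $T$ is a smooth map that generates $P$ exactly and the $\xi_j$ are rounding errors of size $\delta$. These errors form a pattern with $n$ pieces in $d$ dimensions, but they are observed at $m$ points scattered in $K$ dimensions. The network can fit them one at a time, or it can learn the pattern, which amounts to memorizing. The costs in norm are:

| Regime | Fit one at a time | Learn the pattern |
|---|---|---|
| Kernel | $\delta\,m^{(K+1)/(2K)}$ | $\delta\,n^{(K+1)/(2d)}$ |
| Feature learning | $\delta\,m^{(K+3)/(2K)}$ | $\delta\,n^{(d+3)/(2d)}$ |

They cross at $m_\star$. In the kernel regime, the errors fitted below the threshold also have small gradients on average. This gives a much stronger form of generalization.

**Theorem 2.3.** *In the kernel regime, with high probability,*
$$\mathrm{TV}(G^\star_\#\mu,P)=\tilde O\big((m/m_\star)^{1/K}\big).$$

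The generator outputs exactly $P_n$ on $S_{\rm latent}$, and $\mathrm{TV}(P_n,P)=1$. Yet with $m=n$, its distribution on new latent vectors is within $\tilde O(n^{-1/d+1/K})$ of $P$. By Theorem 2.2, the range of $m$ in which this consistency holds is optimal up to logarithmic factors.

## 3 The least-norm equilibrium memorizes much earlier

A GAN is free to decide which latent vector goes to which training point. One might expect the simplest of all equilibria to generalize best. Let $G^\circ$ minimize $\|G\|$ over all equilibria, up to a constant factor. This definition does not involve the discriminator: it applies to any objective whose minimizers are the generators with $G_\#\mu_m=P_n$.

**Theorem 3.1.** *In both regimes, with high probability,*
$$M_\alpha(G^\circ)\ge1-\tilde O\big(\alpha^{-2}(n/m)^c\big).$$

For $n\log^Cn\le m\le m_\star/\log^Cn$ and fixed $\alpha$, the generators $G^\star$ and $G^\circ$ have the same architecture, data, latent vectors and training loss. The first copies at chance level and the second memorizes.

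The proof uses all $K$ latent coordinates to give each training point a thick region of latent space, with most neighboring regions sent to nearby points. Training by (2) does not find this arrangement. It gives each training point a region that is thin in the $d$ directions the initial generator uses.

## 4 Conclusion

In the model studied here, fixing the latent vectors does prevent memorization, up to a sharp threshold that is polynomially larger than the dataset. The threshold grows with the latent dimension and shrinks under feature learning.

The results are asymptotic in $n$ with the dimensions fixed, and they assume an optimal discriminator and the update (2). They do not cover simultaneous stochastic gradient training. Theorem 3.1 shows that an extension must track the assignment that training selects. We also leave open whether Theorem 2.3 has an analogue under feature learning.

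## References

[1] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

[2] S. Balakrishnan, T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326.

[3] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[4] M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.

[5] T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. *NeurIPS*, 2025.

[6] H. Brezis, P. Mironescu. Gagliardo–Nirenberg inequalities and non-inequalities: the full story. *Ann. Inst. H. Poincaré C*, 2018.

[7] G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626.

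[8] D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 1999.

[9] L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[10] T. Farghly, B. Dupuis, A. Durmus, U. Simsekli. Benign overfitting does not occur in diffusion models. arXiv:2607.02671.

[11] B. Fayad, M. Saprykina. Weak mixing disc and annulus diffeomorphisms with arbitrary Liouville rotation number on the boundary. *Ann. Sci. ENS*, 2005.

[12] N. García Trillos, D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 2015.

[13] A. J. George, R. Veiga, N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. arXiv:2502.00336.

[14] R. Johnson, T. Zhang. Composite functional gradient learning of generative adversarial models. *ICML*, 2018.

[15] R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.*, 1979.

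[16] J. Leygonie, J. She, A. Almahairi, S. Rajeswar, A. Courville. Adversarial computation of optimal transport maps. arXiv:1906.09691.

[17] L. Luzi, Y. Dar, R. Baraniuk. Double descent and other interpolation phenomena in GANs. arXiv:2106.04003.

[18] T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[19] C. Meehan, K. Chaudhuri, S. Dasgupta. A non-parametric test to detect data-copying in generative models. arXiv:2004.05675.

[20] V. Nagarajan, C. Raffel, I. Goodfellow. Theoretical insights into memorization in GANs. *NeurIPS Workshop on Integration of Deep Learning Theories*, 2018.

[21] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[22] J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

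[23] A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.

[24] E. Vardanyan, S. Hunanyan, T. Galstyan, A. Minasyan, A. Dalalyan. Statistically optimal generative modeling with maximum deviation from the empirical distribution. *ICML*, 2024.

[25] H. Yang, W. E. Generalization error of GAN from the discriminator's perspective. arXiv:2107.03633.

[26] Y. Yazici, C.-S. Foo, S. Winkler, K.-H. Yap, V. Chandrasekhar. Empirical analysis of overfitting and mode drop in GAN training. arXiv:2006.14265.

## A Appendix

We write $X\preceq Y$ if $X\le(\log m)^CY$ with high probability, and $\lambda$ for Lebesgue measure on $[0,1]^d$. Known results are stated in Appendix B.

We treat the two regimes together. For $k\in\{d,K\}$, set
$$s_k=\frac{K+1}2\ \ \text{(kernel)},\qquad s_k=\frac{k+3}2\ \ \text{(feature learning)}.$$
For maps on $[0,1]^d$, let $\|\cdot\|_{(d)}$ be the $H^{s_d}$ norm in the first case and the two-layer network norm in the second. Put
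$$a=s_K/K,\qquad b=s_d/d,\qquad r=m^a/n^b.$$
Then $\frac12<a<1$, $a<b$, $m_\star=n^{b/a}$ and $r=(m/m_\star)^a$. Also $\delta n^a\ge1$.

Let $T=\nabla\varphi$ be the transport map from $\lambda$ to $P$ given by Lemma B.2, and put $\xi_j=\ell_j-T(x_j)$. We first describe the outcome of training. The first part of the next lemma is a discrete form of a result in [16], and the second is a case of the stability bound in [2].

**Lemma A.1.** *Almost surely, rule (2) is well defined and*
$$G_t(z_j)=\ell_j+(1-\eta)^t(x_j-\ell_j).$$
*The sequence $G_t$ has uniform limit points, and all of them satisfy (3). Moreover, $\frac1m\sum_j|\xi_j|^2\preceq\delta^2$.*

*Proof.* Balanced maps are the vertices of the transport polytope. Almost surely, $\sigma$ is the unique balanced maximizer of $\sum_j\langle x_j,y_{\sigma'(j)}\rangle$. By Cauchy–Schwarz, it also maximizes $\sum_j\langle\ell_j,y_{\sigma'(j)}\rangle$. So if the displayed formula holds at time $t$, then $\sigma$ is the unique optimal plan for the outputs $g_j=G_t(z_j)$.

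Strict complementarity in linear programming gives an optimal discriminator $D(y)=\min_i\{\frac12|y-y_i|^2-\theta_i\}$ whose minimum is attained uniquely at each $g_j$. It is differentiable there. For any optimal $D$, complementary slackness says that $g_j$ minimizes $\frac12|y-\ell_j|^2-D(y)$. Hence $\nabla D_t(g_j)=g_j-\ell_j$, and the formula follows by induction.

The least norm of an interpolant is a norm on its vector of values, and so is continuous in them. Norm balls are compact in the uniform topology. Therefore limit points exist, and they minimize $\|G-\pi\|$ subject to $G(z_j)=\ell_j$. This implies (3).

Finally, with $\varphi^*$ the convex conjugate,
$$\varphi(x)+\varphi^*(y)-\langle x,y\rangle\asymp|y-T(x)|^2.$$
Among balanced maps, $\sigma$ minimizes the sum of the left side over matched pairs. Thus $\frac1m\sum_j|\xi_j|^2\lesssim W_2^2\big((T\circ\pi)_\#\mu_m,P_n\big)$. Both measures are images under $T$ of empirical measures of at least $n$ uniform points. Lemma B.3 and the triangle inequality finish the proof. □

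### A.1 Fitting residuals and generalizing to new latent vectors

The next lemma bounds the cost of fitting values one at a time, using disjoint bumps as in [21]. The residuals depend on the latent vectors, so we must rule out that large residuals fall on close pairs. The unused coordinates $w_j$ supply the independence we need.

**Lemma A.2.** *In each case below, there is a map $u$ with $u(z_j)=e_j$ for all $j$ and the stated norm.*

1. *If the $e_j$ are functions of $x_1,\dots,x_m$ and $S_{\rm data}$, then $\|u\|\preceq m^a\big(\frac1m\sum_j|e_j|^2\big)^{1/2}$.*
2. *If $E$ is a deterministic set and $e_j=0$ whenever $z_j\notin E$, then $\|u\|\preceq m^a\mu(E)^{1/2}\max_j|e_j|$.*

*Proof.* Put $h=m^{-1/K}$ and $q=2s_K-K\in\{1,3\}$. Then $q<K$ and $q\le2(K-d)$. Let $\rho_j=\frac12\min(h,\min_{i\ne j}|z_i-z_j|)$. Fix a smooth $\psi$ supported in the unit ball with $\psi(0)=1$, and set
$$u(z)=\sum_je_j\,\psi\big((z-z_j)/\rho_j\big).$$
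The bumps do not overlap, so $\|u\|_{H^s(\mathbb R^K)}^2\lesssim\sum_j|e_j|^2\rho_j^{K-2s}$ for integers $s\ge0$. Interpolating the linear map $(e_j)\mapsto u$ extends this to real $s$. By Lemma B.1(1),
$$\|u\|^2\lesssim\sum_j|e_j|^2\rho_j^{-q}.\tag{4}$$
Note that $mh^{-q}=m^{2a}$.

For (2), we have $\Pr[\rho_j\le t\mid z_j]\lesssim mt^K$. Since $q<K$, this gives $\mathbb E[\rho_j^{-q}\mid z_j]\lesssim h^{-q}$. Apply Markov's inequality to $\sum_{j:z_j\in E}\rho_j^{-q}$.

For (1), two events hold with high probability. By a union bound over pairs, every $\rho_j$ is at least $t_0=h^2/\log m$. By Chernoff bounds on dyadic cubes, every ball of radius $t$ in $\mathbb R^d$ contains $O(mt^d+\log m)$ of the $x_i$.

Condition on $S_{\rm data}$ and on $x_1,\dots,x_m$ satisfying the second event. The $w_i$ are still independent and uniform, so $\Pr[\rho_j\le t]\lesssim(mt^d+\log m)t^{K-d}$. Summing over dyadic $t\in[t_0,h]$ gives
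$$\mathbb E\big[\rho_j^{-q}\mathbf 1_{\rho_j\ge t_0}\big]\lesssim\sum_t\big(mt^{K-q}+t^{-q/2}\log m\big)\lesssim h^{-q}+t_0^{-q/2}\log m=\tilde O(h^{-q}).$$
The $e_j$ are fixed under this conditioning, so Markov's inequality applies to (4). □

**Lemma A.3.** *Fix a nonempty closed set $S\subset\mathbb R^d$ and numbers $0<t\le B$. With probability at least $1-1/m$, every $u$ with $\|u\|\le B$ satisfies*
$$\mu\{\operatorname{dist}(u,S)>3t\}\le2\mu_m\{\operatorname{dist}(u,S)>t\}+C(B/t)^{1/a}\,\frac{\log m}m.$$

*Proof.* We may assume $B/t\le m^a$. By Lemma B.1(2), the ball of radius $B$ has a uniform $t$-net of log-cardinality $O((B/t)^{1/a}\log m)$. For $v$ in the net, put $A_v=\{\operatorname{dist}(v,S)>2t\}$. Chernoff's bound gives $\Pr[\mu(A_v)>2\mu_m(A_v)+\theta]\le e^{-m\theta/8}$. Take a union bound over the net. If $\|u-v\|_\infty\le t$, then
$$\{\operatorname{dist}(u,S)>3t\}\subset A_v\subset\{\operatorname{dist}(u,S)>t\},$$
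which gives the claim. □

Condition on the data and take $S=S_{\rm data}$ and $t=\alpha\delta/3$. Since $1/a<2$, we obtain for any deterministic $B\ge\delta$ that
$$1-M_\alpha(G)\preceq\alpha^{-2}\Big(\frac B{\delta m^a}\Big)^{1/a}\quad\text{for all equilibria }G\text{ with }\|G\|\le B.\tag{5}$$

**Lemma A.4.** *The error $u=G^\star-T\circ\pi$ satisfies $\|u\|\preceq\delta m^a$ and $\|u\|_{L^1(\mu)}\preceq\delta$.*

*Proof.* Add to $T\circ\pi$ the interpolant of the $\xi_j$ from Lemma A.2(1). The sum interpolates the $\ell_j$, so (3) and Lemma A.1 give the first bound.

Choose a power $L$ of $\log m$ such that, with high probability, $\|u\|\le B:=L\delta m^a$ and $\frac1m\sum_j|\xi_j|^2\le(L\delta)^2$. Apply Lemma A.3 with $S=\{0\}$ to all dyadic $t\in[L\delta,B]$. As $u(z_j)=\xi_j$, we get
$$\mu\{|u|>3t\}\lesssim(L\delta/t)^2+(L\delta/t)^{1/a}\log m.$$
Both exponents exceed one, and $\|u\|_\infty\lesssim B$. Integrating over $t$ gives the second bound. □

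### A.2 Proof of Theorem 2.1

The bound on $W_1$ follows from Lemma A.4, because $(T\circ\pi)_\#\mu=P$.

For the copy rate, we cut the generator into $d$-dimensional slices. Each slice is spread over the whole data distribution, but belongs to a class too small to track the positions of $n$ random points.

Here $r\le1$. Put $\varepsilon=r^{c'}$ for a small constant $c'>0$, and let $L$ be a large enough power of $\log m$. Define the deterministic class
$$\mathcal U=\big\{v:\ \|v\|_{(d)}\le L\delta m^a/\varepsilon,\ \ \|v\|_{L^1}\le L\delta/\varepsilon\big\}.$$
By Lemmas A.4 and B.1(3) and Markov's inequality, with high probability $u(\cdot,w)\in\mathcal U$ outside a set of $w$ of measure at most $2\varepsilon$. By Lemma B.1(2), there is a uniform $\varepsilon\delta$-net $\mathcal N\subset\mathcal U$ with
$$\log|\mathcal N|=\tilde O\big((m^a/\varepsilon^2)^{1/b}\big)=\tilde O\big(n(r/\varepsilon^2)^{1/b}\big).$$

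For $v\in\mathcal N$, let $E_v=\{|v|\le L\delta/\varepsilon^2\}$, so that $\lambda(E_v)\ge1-\varepsilon$. For $0<\beta\le2$, set
$$F_{v,\beta}=\lambda\big\{x\in E_v:\operatorname{dist}(T(x)+v(x),S_{\rm data})\le\beta\delta\big\}.$$
Put $R=L\delta/\varepsilon^2+2\delta$. We compute the mean of $F_{v,\beta}$ and then show that it concentrates.

Suppose $x\in E_v$ and $T(x)$ is at distance at least $R$ from the boundary of the cube. The ball of radius $\beta\delta$ around $T(x)+v(x)$ then has $P$-mass $v_d\beta^d\big(p(T(x))+O(R)\big)/n$. The remaining $x$ have measure $O(\varepsilon+R)$. Since $T_\#\lambda=P$ and $1/n\le R$,
$$\mathbb EF_{v,\beta}=\kappa(\beta)+O(\varepsilon+R).$$

A single datapoint $y_i$ affects only those $x$ with $|T(x)-y_i|\le R$. Replacing it therefore changes $F_{v,\beta}$ by $O(R^d)=\tilde O(\varepsilon^{-2d}/n)$. For fixed $\beta$, McDiarmid's inequality and a union bound give
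$$\max_{v\in\mathcal N}|F_{v,\beta}-\mathbb EF_{v,\beta}|\preceq\varepsilon^{-2d}\sqrt{\frac{1+\log|\mathcal N|}n}\preceq\varepsilon^{-2d-1/b}r^{1/(2b)}.$$

If $\|u(\cdot,w)-v\|_\infty\le\varepsilon\delta$, the copy rate of the slice $G^\star(\cdot,w)$ lies between $F_{v,\alpha-\varepsilon}$ and $F_{v,\alpha+\varepsilon}+\varepsilon$. When $\alpha\le\varepsilon$, use zero as the lower bound. The function $\kappa$ is Lipschitz on $[0,2]$ and vanishes at zero. Averaging over $w$ gives
$$|M_\alpha(G^\star)-\kappa(\alpha)|\preceq\varepsilon+\delta\varepsilon^{-2}+\varepsilon^{-2d-1/b}r^{1/(2b)}.$$
Finally, $r\ge n^{-b}$ gives $\delta\le r^{1/(bd)}$. For small $c'$, every term is at most a positive power of $r=(m/m_\star)^a$. □

### A.3 Proof of Theorem 2.2

Now $r\ge1$. We build an interpolant of norm much smaller than $\delta m^a$ and apply (5). To do so, we show that the labels come from a map that is nearly constant on most small cubes.

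Put $\varepsilon=r^{-2/(2s_d+1)}$. Let $\Delta$ and $\tau$ be the largest powers of $\frac12$ not exceeding $\delta$ and $\varepsilon\delta$. We use the grids of side $\Delta$ and $\tau$ in $\mathbb R^d$. In both regimes $2ad<2s_d+1$, so
$$m\tau^d\asymp\frac{m_\star}n\Big(\frac m{m_\star}\Big)^{1-2ad/(2s_d+1)}\ge m^c.$$
By Chernoff's bound, with high probability each grid cube in $[0,1]^d$ contains its expected number of the $x_j$, up to a factor of two.

Let $\Gamma$ be the group generated by reflections in the faces of $[0,1]^d$. Take dual weights $\theta_i$, depending only on the $x_j$ and the data, such that $i=\sigma(j)$ minimizes $\frac12|x_j-y_i|^2-\theta_i$. Define the convex function
$$\Phi(x)=\max_{i,\ \gamma\in\Gamma}\Big\{\langle x,\gamma y_i\rangle-\tfrac12|\gamma y_i|^2+\theta_i\Big\}.$$
For $x,y$ in the unit cube, $|x-\gamma y|\ge|x-y|$. Hence $\gamma\ell_j\in\partial\Phi(\gamma x_j)$ for all $j$ and $\gamma$. By Lemma B.2, also $|\gamma\ell_j-T(\gamma x_j)|=|\xi_j|$.

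**Step 1: control at scale $\Delta$.** For a $\Delta$-cube $Q\subset[0,1]^d$ with center $x_Q$, let $Q^+$ be the concentric cube of side $10d\Delta$. Put
$$V_Q=\sup\{|g-T(x_Q)|:\ g\in\partial\Phi(x),\ x\in Q^+\}.$$
Fix such $x$ and $g$ with $v=g-T(x_Q)\ne0$. The ball of radius $\sqrt d\,\Delta$ around $x+2\sqrt d\,\Delta\,v/|v|$ contains a grid cube. For each point $x'=\gamma x_j$ in that cube, monotonicity of $\partial\Phi$ gives
$$\langle\gamma\ell_j-T(x_Q),x'-x\rangle\ge\langle v,x'-x\rangle\ge\tfrac13|v||x'-x|.$$
Thus $|v|\le3|\xi_j|+C\Delta$. This holds for $\gtrsim m\Delta^d$ indices $j$, each with $|x_j-x_Q|\le C\Delta$. Consequently
$$V_Q^2\lesssim\Delta^2+\frac1{m\Delta^d}\sum_{j:\,|x_j-x_Q|\le C\Delta}|\xi_j|^2.$$
Each $j$ occurs for boundedly many $Q$. By Lemma A.1,
$$\sum_Q\Delta^dV_Q^2\preceq\delta^2.\tag{6}$$

**Step 2: a gain at scale $\tau$.** For a $\tau$-cube $I\subset Q$ with center $x_I$, let $\omega_I$ be the diameter of $\partial\Phi(3I)$, where $3I$ is the concentric triple. Put $t=3d\tau$ and
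$$H_I=\sum_{i=1}^d\big[\Phi(x_I+t\mathbf e_i)+\Phi(x_I-t\mathbf e_i)-2\Phi(x_I)\big].$$
Subtract from $\Phi$ a supporting affine function at $x_I$. The result lies between $0$ and $H_I$ on the convex hull of the points $x_I\pm t\mathbf e_i$. This hull contains the ball of radius $3\sqrt d\,\tau$ around $x_I$, and $3I$ lies in the ball of half that radius. Convexity therefore gives $\omega_I\lesssim H_I/\tau$.

The $i$th term of $H_I$ is at most
$$t\big[\partial_i^+\Phi(x_I+t\mathbf e_i)-\partial_i^+\Phi(x_I-t\mathbf e_i)\big].$$
Along a row of subcubes of $Q$ in direction $i$, these brackets telescope to at most $6d$ differences, each at most $2V_Q$. There are $(\Delta/\tau)^{d-1}$ rows in each direction. Hence $\sum_{I\subset Q}\omega_I\lesssim(\Delta/\tau)^{d-1}V_Q$. Combining this with $\omega_I\le2V_Q$ and (6),
$$\sum_I\tau^d\omega_I^2\lesssim\frac\tau\Delta\sum_Q\Delta^dV_Q^2\preceq\varepsilon\delta^2.\tag{7}$$

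**Step 3: the interpolant.** Let $f$ be the convolution of $\nabla\Phi$ with a standard mollifier of radius $\tau$. By (6), $\|\nabla\Phi-T\|_{L^2}\preceq\delta$ on the unit cube, and by symmetry on each of its reflections. Since $T$ is smooth, Lemma B.1 gives
$$\|f\circ\pi\|\lesssim\|f\|_{H^{s_d}([0,1]^d)}\preceq1+\delta\tau^{-s_d}\lesssim\delta n^b\varepsilon^{-s_d}.$$

The residual $e_j=\ell_j-f(x_j)$ has $|e_j|\le\omega_I$ when $x_j\in I$. By (7) and the cube counts, $\frac1m\sum_j|e_j|^2\preceq\varepsilon\delta^2$. The residuals do not depend on the $w_j$, so we can fit them by Lemma A.2(1). Then (3) yields
$$\|G^\star\|\preceq\delta m^a\big(\varepsilon^{-s_d}/r+\sqrt\varepsilon\big)=2\delta m^ar^{-1/(2s_d+1)}.$$
By (5), $1-M_\alpha(G^\star)\preceq\alpha^{-2}(m_\star/m)^{1/(2s_d+1)}$. In both regimes $2s_d+1\le K+2$. □

### A.4 Proof of Theorem 2.3

We first show that a perturbation of $T$ with small average gradient changes the generated distribution little.

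**Lemma A.5.** *For $v\in W^{1,1}([0,1]^d;\mathbb R^d)$, we have $\mathrm{TV}((T+v)_\#\lambda,P)\lesssim\|v\|_{W^{1,1}}$.*

*Proof.* Let $\Lambda$ be the constant in Lemma B.2. By Lemma B.4(2), we can change $v$ on a set of measure $O(\|v\|_{W^{1,1}})$ so that it is bounded by one and $\frac1{2\Lambda}$-Lipschitz. This changes the distribution by at most that measure. It increases $\|v\|_{W^{1,1}}$ by at most a constant factor, since gradients agree almost everywhere on the set where functions agree. So assume that $v$ has these properties.

Then $U=T+v$ is strongly monotone, hence injective, and $\det\nabla U>0$ almost everywhere. Extend $p$ by reflection. From $p(T)\det\nabla T=1$ we get
$$|p(U)\det\nabla U-1|\lesssim|v|+|\nabla v|.$$
For Borel $A\subset[0,1]^d$, the area formula gives $\int\mathbf 1_A(U)\,p(U)\det\nabla U\,d\lambda\le P(A)$. Thus $U_\#\lambda(A)\le P(A)+C\|v\|_{W^{1,1}}$.

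It remains to bound the mass sent outside the cube. If $U(x)$ is outside, then $x$ is within $\Lambda|v(x)|$ of some face. On a segment across the cube perpendicular to that face, such $x$ have total length at most
$$\Lambda\sup|v|\le\Lambda\int(|v|+|\nabla v|),$$
where the supremum and integral are over the segment. Integrating over segments and summing over faces gives $O(\|v\|_{W^{1,1}})$. □

In the kernel regime, Lemma A.4 bounds $u$ in $H^s$ with $s=s_K$. By Lemma B.4(1),
$$\|u\|_{W^{1,1}}\preceq\delta^{1-1/s}(\delta m^a)^{1/s}=\delta m^{1/K}=(m/m_\star)^{1/K}.$$
The distribution $G^\star_\#\mu$ is the average over $w$ of $(T+u(\cdot,w))_\#\lambda$. Apply Lemma A.5 to almost every slice and use convexity of total variation. □

### A.5 Proof of Theorem 3.1

We construct a smooth map $F$ with $F_\#\mu=\lambda$ that is very flat on most of the latent space. Its nested structure resembles Kaufman's singular map [15]. To preserve measure we use smoothed quarter turns, a device from smooth ergodic theory [11], for which we need polynomial derivative bounds.

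**Lemma A.6.** *For $0<\varepsilon\le\frac14$ there is a smooth volume-preserving diffeomorphism $\Psi$ of $[-1,1]^K$ with the following properties. It is the identity near the boundary. On $[-1+\varepsilon,1-\varepsilon]^K$ it is the quarter turn in the first two coordinates. For each $k$, $\|\Psi\|_{C^k}\le C_k\varepsilon^{-C_k}$.*

*Proof.* Let $N$ be the $\ell^q$ norm on the plane, where $q$ is the least even integer with $q\ge2/\varepsilon$. Then $N\le1-\varepsilon/2$ on $[-1+\varepsilon,1-\varepsilon]^2$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Measure the polar angle $\theta$ in full turns, and let $\mathbf n_\theta$ be the corresponding unit vector. The polar curves
$$\varrho(t,\theta)=t\big[1+\chi(t)\big(1/N(\mathbf n_\theta)-1\big)\big],\qquad0<t\le1,$$
foliate $\{0<N\le1\}$, and $\partial_t\varrho\asymp1$. They are circles for $t\le\frac14$ and equal $\{N=t\}$ for $t\ge\frac12$.

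Define a new angle by
$$\vartheta(t,\theta)=\int_0^\theta\varrho\,\partial_t\varrho\,d\theta'\Big/\int_0^1\varrho\,\partial_t\varrho\,d\theta'.$$
In the coordinates $(t,\vartheta)$, the area density depends only on $t$. By fourfold symmetry, adding $\frac14$ to $\vartheta$ is the quarter turn. For $t\le\frac14$ these are ordinary polar coordinates. For $t\ge\frac18$, the Jacobian is bounded above and below, and derivatives of each fixed order are polynomial in $q$. The same then holds for the inverse chart.

Let $\zeta$ be a cutoff equal to $1$ on $[0,1-\varepsilon/2]$ and to $0$ beyond $1-\varepsilon/4$, with $k$th derivative $O(\varepsilon^{-k})$. Define $\Psi$ by adding $\frac14\zeta(t)\prod_{l\ge3}\zeta(|z^{(l)}|)$ to $\vartheta$, while fixing $t$ and the coordinates $z^{(3)},\dots,z^{(K)}$. This preserves volume. Near $t=0$ it is a Euclidean rotation by a smoothly varying angle, so it is smooth there too. The other properties follow from the construction. □

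Put $\varepsilon=(n/m)^{c'}$ for a small constant $c'\le1/d$. Choose $J=O(\log m)$ with $2^{-J/d}\asymp\varepsilon\delta$. We may assume $\varepsilon\le\frac14$ and $\varepsilon J\le1$. Otherwise $m/n$ is at most a power of $\log m$, and the theorem is trivial.

**Step 1: the map $F$.** We construct smooth maps $F_t$ with $(F_t)_\#\mu=\lambda$. Each comes with $2^t$ axis-parallel boxes with disjoint interiors. On each box, $F_t$ is affine, and its $d$ outputs depend on $d$ distinct input coordinates, one each. Start with $F_0=\pi$ and the whole cube.

At stage $t$, choose the input coordinate $l\equiv t\pmod K$ and the output coordinate $i\equiv t\pmod d$. In each box $A$, suppose output $i$ depends on input $l'$. If $l'\ne l$, precompose $F_t$ on $A$ with a copy of $\Psi$ in the $(l,l')$-plane, rescaled to $A$. This defines $F_{t+1}$ and preserves both smoothness and the image measure.

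On the concentric box $(1-\varepsilon)A$, the map $F_{t+1}$ has the required affine form, and output $i$ now depends on input $l$. Bisect this box in direction $l$ to get two boxes of the next stage. This bisects the image in direction $i$.

Since $\varepsilon J\le1$, a box at stage $t\le J$ has sides $\asymp2^{-t/K}$, and its image has sides $\asymp2^{-t/d}$. Set $F=F_J$. The final boxes cover all but $O(\varepsilon J)$ of the cube. Their sides are $\gtrsim\varepsilon n^{-1/K}$, and their images have diameter $O(\varepsilon\delta)$.

Each modification is made where the previous map is affine. So on a box of stage $t$, the derivatives of $T\circ F_{t+1}$ of order $k\ge1$ are $O(\varepsilon^{-C}2^{-t/d+kt/K})$. Taking the maximum over stages,
$$\|T\circ F\|_{C^k}\lesssim\varepsilon^{-C}\delta n^{k/K}\qquad\text{for each fixed integer }k\ge K/d.\tag{8}$$

**Step 2: the assignment.** Partition $[0,1]^d$ into cells $C_1,\dots,C_n$ that are boxes of volume $1/n$ with sides $\asymp\delta$. To do this, repeatedly cut the longest side of a box of volume $k/n$ in the ratio $\lfloor k/2\rfloor:\lceil k/2\rceil$. Aspect ratios stay at most three.

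The points $T^{-1}(y_i)$ are i.i.d. uniform. The coupling in Lemma B.3 gives a fractional matching between these points and nearby cells. By integrality of the transport polytope, we can renumber the data so that $\operatorname{dist}(T^{-1}(y_i),C_i)\preceq\delta$ for all $i$.

The points $F(z_j)$ are also i.i.d. uniform. The same argument gives a balanced $\sigma'$ with $\operatorname{dist}(F(z_j),C_{\sigma'(j)})\le Cm^{-1/d}\log m$ for all $j$, with high probability.

**Step 3: the interpolant.** For each final box $A$, choose a cell $C_{i(A)}$ that meets $F(A)$. Let $\chi_A$ be a standard cutoff supported in $A$ and equal to one on $(1-\varepsilon)A$. Set
$$g=T\circ F+\sum_A\chi_A\cdot\big(y_{i(A)}-T\circ F\big).$$
On $A$, the map $F$ is affine and $|y_{i(A)}-T\circ F|\preceq\delta$. Each differentiation of the summand costs a factor $O(\varepsilon^{-2}n^{1/K})$. Hence $g$ also satisfies (8), with $\preceq$ in place of $\lesssim$. Since $\lfloor s_K\rfloor\ge K/2\ge K/d$, interpolation between $\lfloor s_K\rfloor$ and $\lceil s_K\rceil$ gives
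$$\|g\|\lesssim\|g\|_{H^{s_K}}\preceq\varepsilon^{-C}\delta n^a.$$

The residuals $e_j=y_{\sigma'(j)}-g(z_j)$ satisfy $\max_j|e_j|\preceq\delta$. A residual vanishes unless $z_j$ lies outside $\bigcup_A(1-\varepsilon)A$, or $F(z_j)$ lies within $C(\varepsilon\delta+m^{-1/d}\log m)$ of the boundary of a cell. These conditions define a deterministic set of measure $\tilde O(\varepsilon+(n/m)^{1/d})=\tilde O(\varepsilon)$.

By Lemma A.2(2), there is therefore an equilibrium $G$ with
$$\|G\|\preceq\delta m^a\big(\varepsilon^{-C}(n/m)^a+\sqrt\varepsilon\big).$$
The exponent $C$ does not depend on $c'$. For small $c'$, we conclude that $\|G^\circ\|\preceq\delta m^a(n/m)^{c'/2}$. Now apply (5). □

## B Useful Lemmas

We collect the known results used above. Write $\|\cdot\|_{(K)}=\|\cdot\|$.

**Lemma B.1.** *In both regimes, for $k\in\{d,K\}$:*

1. $\|f\|_\infty\lesssim\|f\|_{(k)}\lesssim\|f\|_{H^{s_k}([0,1]^k)}$.
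2. *The unit ball of $\|\cdot\|_{(k)}$ is compact in the uniform norm. For $t\le1$, it has a uniform $t$-net of log-cardinality $O(t^{-k/s_k}\log(2/t))$.*
3. $\|f\circ\pi\|\lesssim\|f\|_{(d)}$ *and* $\int\|G(\cdot,w)\|_{(d)}\,dw\lesssim\|G\|$.

In the kernel regime, (1) is the Sobolev embedding, and the entropy bound is from [4]. Part (3) follows from Sobolev extension and Plancherel's theorem.

In the feature-learning regime, the second inequality in (1) is [18, Theorem 1]. By [22, Theorem 3], each function in the unit ball is uniformly within $O(N^{-(k+3)/(2k)})$ of a network with $N$ neurons and bounded total weight. Discretizing its parameters gives the entropy bound. Part (3) holds neuron by neuron. In both regimes, closedness of the ball follows from weak compactness.

**Lemma B.2** ([8], with Schauder estimates). *Extend $p$ by reflection. There is a smooth $\varphi$ on $\mathbb R^d$, unique up to a constant, such that $\varphi-\frac12|x|^2$ is $2\mathbb Z^d$-periodic, $\Lambda^{-1}I\le\nabla^2\varphi\le\Lambda I$ for some $\Lambda$, and $T=\nabla\varphi$ solves $p(T)\det\nabla T=1$.*

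By uniqueness, $T$ commutes with reflections in the faces of the cube. Its $i$th coordinate therefore equals that of $x$ whenever the latter is an integer. It is also strictly increasing in that coordinate. Hence $T$ maps the cube onto itself, and $T_\#\lambda=P$.

**Lemma B.3** (Leighton–Shor and Shor–Yukich; see [12, Theorem 1.1]). *For $d\ge2$, with probability $1-O(1/k)$, the empirical measure of $k$ i.i.d. uniform points in $[0,1]^d$ has a coupling with $\lambda$ that moves no point by more than $Ck^{-1/d}\log k$.*

**Lemma B.4.** *On a cube:*

1. ([6]) *For $s>1$, $\|u\|_{W^{1,1}}\lesssim\|u\|_{L^1}^{1-1/s}\|u\|_{H^s}^{1/s}$.*
2. ([9, Section 6.6.3]) *For $v\in W^{1,1}$ and $t>0$, there is a $\tilde v$ with $\|\tilde v\|_{W^{1,\infty}}\le t$ that agrees with $v$ outside a set of measure $O(\|v\|_{W^{1,1}}/t)$.*
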